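\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\sd}{\,\triangle\,}

\title{The Price of Sparsity Revisited: Short Proofs of Sparse Recovery
using Sparse and Sparsified Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaabouni and Gamarnik proved two sufficient conditions for approximate recovery
of an $s$-sparse binary signal in $\R^p$ from measurements with $d$ non-zero
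entries per row on average. We give short, self-contained proofs of both, with
the same thresholds and constants. For sparse Gaussian measurements, Jensen's
inequality replaces the asymptotic analysis of the moment generating function
and gives a bound valid in every dimension.

For a dense design that is sparsified after the observations are made, we clip
the residual of the true signal before taking the union bound. The Chernoff
bound then involves only a bounded continuous function, and the threshold
follows from the central limit theorem and a $2\times2$ covariance matrix. The
original theorem requires Gaussian data and a sufficiently small rate
$\psi=d/p$. The shorter proof covers every $\psi\in(0,1)$ and every design with
i.i.d.\ entries of mean zero and variance one.
\end{abstract}

\tableofcontents

\section{Introduction}

Sparse recovery is a basic problem in compressive sensing and high-dimensional
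regression. In its binary version, an unknown \emph{signal}
$\beta^\star\in\{0,1\}^p$ has exactly $s$ ones. One is given a random
\emph{design} $X\in\R^{n\times p}$ and the \emph{observations}
\[
  Y=X\beta^\star+Z,
\]
where $Z$ is noise, and one asks how many samples $n$ suffice to locate all but
a fraction $\delta$ of the ones.

For a dense Gaussian design and a sufficiently sparse signal, two sample sizes
govern the answer.
\begin{itemize}
\item Near $2s\log(p/s)/\log s$, recovery becomes possible and is achieved by
maximum likelihood; see Gamarnik and Zadik \cite{GZ} and Reeves, Xu and Zadik
\cite{RXZ}.
\item Near $2s\log(p-s)$, the Lasso begins to recover the support in polynomial
time; see Wainwright \cite{W09lasso}.
\end{itemize}
Chaabouni and Gamarnik \cite{CG} study how many samples suffice when most entries
of the design are zero. They have two main theorems, one for designs that are
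sparse from the start and one for designs that are made sparse afterwards. We
reprove both. We keep their outer scheme, a Chernoff bound for each wrong support
followed by a union bound, which is standard in this area \cite{W09it,Rad}. What
we simplify is the estimate for a single row, where nearly all of their technical
work lies. No result of \cite{CG} is used.

\subsection{Sparse measurement setting}

Let each entry of $X$ be standard Gaussian with probability $d/p$ and zero
otherwise. Wang, Wainwright and Ramchandran \cite{WWR} give necessary conditions
for exact recovery in this model. Theorem~1 of \cite{CG} shows that, when
$ds/p\to\infty$, approximate recovery is achieved once $n$ exceeds
\[
  \frac{2\log\binom ps}{\log(ds/p)}
\]
by a factor $1+\varepsilon$.

The proof in \cite{CG} reduces the problem to the expectation of
$(4\sigma^2+K)^{-1/2}$ for a binomial variable $K$, where $\sigma^2$ is the noise
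variance. It finds the asymptotics of this expectation through a central limit
theorem and a uniform integrability estimate \cite[Lemmas 4.1 and 4.2]{CG}. We
make the same reduction, but need neither lemma. An upper bound is enough, and
Jensen's inequality gives one in terms of $\E[1/(1+K)]$. That moment is the
integral of a generating function, as in Chao and Strawderman \cite{CS}.

\subsection{Active Sparsification}

Now let $Y$ come from a dense design. Each entry of $X$ is then retained with
probability $\psi$, and least squares is run on the retained entries with
response $\psi Y$. This is a form of regression with missing covariates, for
which Loh and Wainwright \cite{LW} obtain $\ell_2$ error bounds. Theorem~3 of
\cite{CG} gives an explicit sufficient sample size, of order $p/\psi^2$, when
$s=\alpha p$ and $\psi$ is below an unspecified constant
$\psi_0(\alpha,\delta,\varepsilon)$.

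This is the harder of the two theorems, because rare masks can dominate the
moment generating function of a row. The conference version of \cite{CG} assumed
a uniform integrability hypothesis at this point. The full version, which has the
only complete proof we know of, computes the moment generating function for every
mask and shrinks the Chernoff parameter. It then bounds a discriminant from below
over all masks at $\psi=0$, extends the bound to small $\psi$ by continuity, and
passes to the limit \cite[Lemmas 5.1--5.3]{CG}.

Our proof avoids these steps. The function in the Chernoff bound is
\[
  \exp\big(\theta\,[(\text{true residual})^2-(\text{competing residual})^2]\big).
\]
Only the true residual can make it large, and \emph{the true residual is the same
for every competitor}. We may therefore clip its square at a constant level and
pay for the clipping once, outside the union bound. The clipped function is
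bounded and continuous, so the central limit theorem applies to it directly. We
never condition on the mask.

The ingredients are classical. Removing one bad event before a union bound is
Gallager's bounding technique from coding theory; see Sason and Shamai \cite{SS}.
Oliveira \cite{Oli} and van de Geer and Muro \cite{GM} use truncation to bound
lower tails of quadratic forms under weak moment assumptions. Lapidoth \cite{Lap}
shows, in a similar spirit, that the rate of nearest-neighbor decoding with
Gaussian codebooks depends on the noise only through its power. Our contribution
is to apply truncation to the true residual, which removes the difficulty met in
\cite{CG}.

\subsection{Outline and Notations}

Sections \ref{sec:sparse} and \ref{sec:sparsified} state the two theorems.
Sections \ref{sec:proof1} and \ref{sec:proof2} prove them, and Section
\ref{sec:conclusion} discusses what remains open.

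Write $S^\star$ for the support of $\beta^\star$, $\one_S$ for the indicator
vector of $S\subset[p]$, and $X_i$ for the $i$-th row of $X$. Put $q=d/p$,
$x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. With $h(x)=-x\log x-(1-x)\log(1-x)$,
we have the standard bounds
\begin{equation}\label{eq:binom}
  \log\binom ps\le p\,h(s/p)\le s\log(p/s)+s.
\end{equation}
In each model the estimator $\hat S$ minimizes a loss $L(S)$ over the sets of size
$s$. Given $\delta\in(0,1)$, define the wrong supports and the error event by
\[
  \calS_\delta=\{S\subset[p]:|S|=s,\ |S\sd S^\star|\ge2\delta s\},\qquad
  \calE=\{L(S)\le L(S^\star)\text{ for some }S\in\calS_\delta\}.
\]
Outside $\calE$ we have $|\hat S\sd S^\star|<2\delta s$, however ties are broken.
We assume that $\calS_\delta$ is non-empty, since otherwise $\calE$ is empty.

\section{Sparse Recovery using Sparse Measurements}\label{sec:sparse}

\subsection{Setting}

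Let $1\le s,d\le p$ and fix $\sigma>0$. Let $X_{ij}=B_{ij}N_{ij}$, where the
variables $B_{ij}\sim\mathrm{Ber}(q)$, $N_{ij}\sim\calN(0,1)$ and
$Z_i\sim\calN(0,\sigma^2)$ are all independent. With $Y=X\beta^\star+Z$, the
maximum likelihood estimator $\hat S$ minimizes
\[
  L(S)=\|Y-X\one_S\|_2^2 .
\]

\subsection{Results}

\begin{theorem}[Recovery from sparse measurements]\label{thm:sparse}
Fix $\delta\in(0,1)$. For all $n,p,s,d$,
\begin{equation}\label{eq:finite}
  \Pro(\calE)\le\binom ps
  \left(\frac{\max(1,4\sigma^2)\,p}{2\delta ds}\right)^{n/2}.
\end{equation}
In particular, let $p\to\infty$ and $ds/p\to\infty$ in either of these regimes:
\begin{enumerate}
\item $s=o(p)$, in which case put $H=s\log(p/s)$;
\item $s=\alpha p$ with $\alpha\in(0,1)$ fixed, in which case put $H=h(\alpha)p$.
\end{enumerate}
If $\varepsilon>0$ is fixed and
\[
  n\ge(1+\varepsilon)\,\frac{2H}{\log(ds/p)+\log(\delta/(2\sigma^2))},
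\]
then
\[
  \Pro\big(|\hat S\sd S^\star|<2\delta s\big)
  \ge1-\exp\big(-\varepsilon H+o(H)\big).
\]
\end{theorem}

The proof is in Section \ref{sec:proof1}. Two comments relate the statement to
earlier work.
\begin{itemize}
\item \textbf{Strength.} The asymptotic part is \cite[Theorem 1]{CG}, with the same
thresholds and error exponents. The hypothesis $d=o(p)$ made there is not needed.
\item \textbf{Phase transition.} For each fixed $\delta$ the threshold is
asymptotic to $2H/\log(ds/p)$. Hence $n\ge(1+\varepsilon)\,2H/\log(ds/p)$ implies
that $|\hat S\sd S^\star|/s\to0$ in probability. This is the sufficiency half of
\cite[Corollary 2]{CG}. The necessity half, which concerns exact recovery, comes
from \cite{WWR}.
\end{itemize}

\section{Sparse Recovery via Active Sparsification}\label{sec:sparsified}

\subsection{Setting}

Let the $X_{ij}$ be i.i.d.\ with mean $0$ and variance $1$, and let the $Z_i$ be
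i.i.d.\ with mean $0$ and variance $\sigma^2<\infty$. These two laws do not depend
on $p$. Let the $B_{ij}$ be i.i.d.\ $\mathrm{Ber}(q)$, and let $X$, $Z$ and $B$ be
independent. From $Y=X\beta^\star+Z$ form
\[
  \tilde X_{ij}=B_{ij}X_{ij},\qquad \tilde Y=qY .
\]
The estimator $\hat S$ now minimizes
\[
  L(S)=\|\tilde Y-\tilde X\one_S\|_2^2 .
\]
The model of \cite{CG} is the case where $X$ and $Z$ are Gaussian.

\subsection{Results}

\begin{theorem}[Recovery from sparsified measurements]\label{thm:sparsified}
Fix $\alpha,\delta,\psi\in(0,1)$ and $\varepsilon>0$. Let $p\to\infty$ with
$s/p\to\alpha$ and $d/p\to\psi$. If
\begin{equation}\label{eq:threshold}
  n\ge(1+\varepsilon)\,\frac{2h(\alpha)p}{\log(1+\gamma)},
  \qquad\text{where}\qquad
  \gamma=\frac{\delta\psi^2}{(1-\psi)\big(2-\delta(1-\psi)\big)},
\end{equation}
then $\Pro\big(|\hat S\sd S^\star|<2\delta s\big)\to1$.
\end{theorem}

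The proof is in Section \ref{sec:proof2}. The statement contains
\cite[Theorem 3]{CG} and extends it in two directions.
\begin{itemize}
\item \textbf{Every sparsification rate.} The condition
$\psi<\psi_0(\alpha,\delta,\varepsilon)$ is removed.
\item \textbf{Non-Gaussian data.} The design and the noise need only two moments.
\end{itemize}

\section{Sparse Recovery using Sparse Measurements: Proof of Theorem
\ref{thm:sparse}}\label{sec:proof1}

Both theorems use the following standard Gaussian integral. Versions of it also
underlie the Chernoff bounds in \cite[Section 4]{CG} and \cite{CGquality}.

\begin{lemma}\label{lem:gauss}
Let $U$ and $W$ be independent centered Gaussian variables, possibly degenerate,
and let $\tau>0$ satisfy $\var W\le\tau$. Then
\[
  \E\,e^{-U(U+W)/\tau}\le\big(1+\var(U)/\tau\big)^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $\E[e^{-UW/\tau}\mid U]=e^{U^2\var(W)/(2\tau^2)}\le e^{U^2/(2\tau)}$. The
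left side is therefore at most $\E\,e^{-U^2/(2\tau)}$, which equals the right side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Put $\tau=\max(1,4\sigma^2)$. Fix $S\in\calS_\delta$, and let $m=|S\sd S^\star|$ and
$U_i=\langle X_i,\one_{S^\star}-\one_S\rangle$. Then
\[
  L(S)-L(S^\star)=\sum_{i=1}^nU_i(U_i+2Z_i)
\]
is a sum of i.i.d.\ terms. Given $B$, the variable $U_1$ is $\calN(0,K)$ and
independent of $Z_1$, where $K=\sum_{j\in S\sd S^\star}B_{1j}\sim\mathrm{Bin}(m,q)$.
Apply in turn Markov's inequality, Lemma \ref{lem:gauss} with $W=2Z_1$, and Jensen's
inequality together with $\tau\ge1$:
\[
  \Pro\big(L(S)\le L(S^\star)\big)
  \le\Big(\E\,e^{-U_1(U_1+2Z_1)/\tau}\Big)^n
  \le\Big(\E\sqrt{\frac{\tau}{\tau+K}}\Big)^n
  \le\Big(\E\,\frac{\tau}{1+K}\Big)^{n/2}.
\]
Moreover,
\[
  \E\,\frac1{1+K}=\int_0^1\E(1-x)^K\,dx=\int_0^1(1-qx)^m\,dx
  \le\int_0^\infty e^{-mqx}\,dx=\frac1{mq}\le\frac{p}{2\delta ds}.
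\]
A union bound over $\calS_\delta$ gives \eqref{eq:finite}.

For the asymptotic part, let $\Lambda=\log(\delta ds/(2\sigma^2p))$. Then
$\Lambda\to\infty$ and $n/2\ge(1+\varepsilon)H/\Lambda$. In both regimes
\eqref{eq:binom} gives $\log\binom ps\le H+o(H)$. Hence, by \eqref{eq:finite},
\[
  \log\Pro(\calE)\le H+o(H)-\frac{(1+\varepsilon)H}{\Lambda}\big(\Lambda-O(1)\big)
  =-\varepsilon H+o(H).\qedhere
\]
\end{proof}

\section{Sparse Recovery via Active Sparsification: Proof of Theorem
\ref{thm:sparsified}}\label{sec:proof2}

Define the normalized residuals
\[
  R_i(S)=\frac{\tilde Y_i-\langle\tilde X_i,\one_S\rangle}{\sqrt{qs}},
  \qquad R_i=R_i(S^\star),
\]
so that $L(S)=qs\sum_iR_i(S)^2$. For each $S$, the pairs $(R_i,R_i(S))$ are i.i.d.\
in $i$. In this section we put
\[
  \tau=2(1-\psi)\big(2-\delta(1-\psi)\big),\qquad\theta=\psi/\tau,
  \qquad\text{so that}\qquad\gamma=2\delta\psi^2/\tau .
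\]
Up to normalization, $\theta$ is the unshrunken Chernoff parameter of \cite{CG} at
error level $\delta$. We state the estimate for one row, deduce the theorem from
it, and then prove the estimate.

\begin{proposition}\label{prop:row}
Let $G\sim\calN(0,1-\psi)$. For every fixed $T>0$,
\begin{align}
  \lim_{p\to\infty}\E(R_1^2-T)_+&=\E(G^2-T)_+,\label{eq:excess}\\
  \limsup_{p\to\infty}\ \max_{S\in\calS_\delta}
  \E\,e^{\theta[(R_1^2\wedge T)-R_1(S)^2]}&\le(1+\gamma)^{-1/2}.\label{eq:clipped}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:sparsified}]
Let $\kappa=\frac12\log(1+\gamma)$ and fix $t>0$ with
$\theta t<\varepsilon\kappa/(1+\varepsilon)$. Let $T>0$. Since
$x=(x-T)_++(x\wedge T)$, the inequality $L(S)\le L(S^\star)$ implies that
\[
  \sum_{i=1}^n(R_i^2-T)_+\ge nt
  \qquad\text{or}\qquad
  \sum_{i=1}^n\big[(R_i^2\wedge T)-R_i(S)^2\big]\ge-nt .
\]
The first event does not depend on $S$, and we bound it by Markov's inequality. For
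the second we use a Chernoff bound and a union bound over $\calS_\delta$. This gives
\begin{equation}\label{eq:split}
  \Pro(\calE)\le\frac{\E(R_1^2-T)_+}{t}
  +\binom ps e^{\theta tn}
  \Big(\max_{S\in\calS_\delta}\E\,e^{\theta[(R_1^2\wedge T)-R_1(S)^2]}\Big)^n .
\end{equation}
By \eqref{eq:binom}, \eqref{eq:threshold} and \eqref{eq:clipped}, the last term is
at most
\[
  \exp\Big(n\Big[\frac{\kappa}{1+\varepsilon}+\theta t-\kappa+o(1)\Big]\Big),
\]
which tends to $0$ by the choice of $t$. So \eqref{eq:excess} gives
$\limsup_p\Pro(\calE)\le\E(G^2-T)_+/t$. As $t$ does not depend on $T$, letting
$T\to\infty$ shows that $\Pro(\calE)\to0$.
\end{proof}

The proposition needs only Lemma \ref{lem:gauss} and the Lindeberg--Feller central
limit theorem \cite[Proposition 2.27]{vdV}, which we recall. For each $p$, let
$\xi_{p,j}$ be finitely many independent centered random vectors in $\R^2$. Suppose
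that $\sum_j\cov(\xi_{p,j})\to\Sigma$ and that
$\sum_j\E[\|\xi_{p,j}\|^2;\,\|\xi_{p,j}\|>a]\to0$ for every $a>0$. Then
$\sum_j\xi_{p,j}$ converges in distribution to $\calN(0,\Sigma)$.

\begin{proof}[Proof of Proposition \ref{prop:row}]
\emph{Step 1: the Gaussian limit.} Take any sequence of supports $S=S_p$ of size $s$
with $\eta_p:=|S\sd S^\star|/(2s)\to\eta$, and put $D=R_1(S)-R_1$. By definition,
\[
  \sqrt{qs}\,R_1=\sum_{j\in S^\star}(q-B_{1j})X_{1j}+qZ_1,\qquad
  \sqrt{qs}\,D=\sum_{j\in S^\star\setminus S}B_{1j}X_{1j}
              -\sum_{j\in S\setminus S^\star}B_{1j}X_{1j}.
\]
Each of the last two sums has $\eta_ps$ terms. Since $\E(q-B_{1j})^2=q(1-q)$,
$\E B_{1j}^2=q$ and $\E[B_{1j}(q-B_{1j})]=-q(1-q)$, we get
\begin{equation}\label{eq:cov}
  \var R_1=1-q+\frac{q\sigma^2}{s},\qquad
  \var D=2\eta_p,\qquad
  \cov(R_1,D)=-\eta_p(1-q).
\end{equation}
The contribution of $Z_1$ to $R_1$ tends to $0$ in $L^2$. The rest of $(R_1,D)$ is a
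sum of at most $2s$ independent centered vectors, indexed by $j\in S\cup S^\star$,
with squared norms at most $2X_{1j}^2/(qs)$. The Lindeberg sum is thus at most
$(4/q)\,\E[X_{11}^2;\,2X_{11}^2>a^2qs]$, which tends to $0$. Hence $(R_1,D)$
converges in distribution to a centered Gaussian pair $(G,F)$ with
\[
  \var G=1-\psi,\qquad\var F=2\eta,\qquad\cov(G,F)=-\eta(1-\psi).
\]
Taking $S=S^\star$, we obtain $\E(R_1^2\wedge T)\to\E(G^2\wedge T)$. Subtracting this
from $\E R_1^2\to\E G^2$ proves \eqref{eq:excess}.

\emph{Step 2: the clipped expectation.} For each $p$, choose $S_p\in\calS_\delta$
attaining the maximum in \eqref{eq:clipped}. Pass to a subsequence that realizes the
$\limsup$ and along which $\eta_p\to\eta\in[\delta,1]$. The function
$(x,y)\mapsto e^{\theta[(x^2\wedge T)-(x+y)^2]}$ is continuous and bounded by
$e^{\theta T}$. By Step 1, applied along this subsequence, the left side of
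\eqref{eq:clipped} equals
\[
  \E\,e^{\theta[(G^2\wedge T)-(G+F)^2]}
  \le\E\,e^{-\theta F(F+2G)}
  =\E\,e^{-U(U+W)/\tau},
\]
where $U=\psi F$ and $W=2G+(1-\psi)F$. These two variables are jointly Gaussian, and
they are independent because
\[
  \cov(F,W)=-2\eta(1-\psi)+2\eta(1-\psi)=0.
\]
Finally, $\eta\ge\delta$ gives
\[
  \var U=2\eta\psi^2\ge\gamma\tau,\qquad
  \var W=\cov(2G,W)=2(1-\psi)\big(2-\eta(1-\psi)\big)\le\tau .
\]
Lemma \ref{lem:gauss} now yields \eqref{eq:clipped}.
\end{proof}

The proof of Theorem \ref{thm:sparsified} is complete. The next two remarks concern
the Gaussian model and are not needed for it.

\begin{remark}[Rate of convergence]
The proof in \cite{CG} gives an exponentially small error probability, although the
theorem there does not claim one. Ours does too. Given $B$, the residual $R_1$ is
centered Gaussian with variance at most $(1+\sigma^2)/q$, so $\E\,e^{cR_1^2}\le C$
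for constants $c,C>0$ independent of $p$. Since $e^{c(x-T)_+}\le1+e^{c(x-T)}$, a
Chernoff bound replaces the first term of \eqref{eq:split} by
$e^{-ctn}(1+Ce^{-cT})^n$. For a large fixed $T$, both terms are then
$e^{-\Omega(n)}$.
\end{remark}

\begin{remark}[Why we clip]
The bound \eqref{eq:clipped} can fail for $T=\infty$. With positive probability, the
first row of $B$ is $0$ on $S^\star$ and $1$ on $S\setminus S^\star$. Given this
event, $R_1$ and $D$ are independent centered Gaussians with variances at least $q$
and $\delta/q$. The conditional mean of $e^{-\theta D(D+2R_1)}$ is then at least that
of $e^{(2q\theta^2-\theta)D^2}$. Since $\theta\to\infty$ as $\psi\to1$, this is
infinite for $\psi$ near $1$ and all large $p$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Both sufficient conditions of \cite{CG} come from Lemma \ref{lem:gauss}. For sparse
measurements the lemma applies conditionally on the mask, and Jensen's inequality
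averages the mask out. For sparsified measurements it applies to the Gaussian limit
of a row, and clipping justifies passing to that limit. We close with two questions.
\begin{itemize}
\item \textbf{Necessary conditions.} Theorem \ref{thm:sparsified} is a sufficient
condition for one estimator. We do not claim that \eqref{eq:threshold} is sharp for
it, and other estimators may need fewer samples.
\item \textbf{Vanishing sparsification rate.} Chaabouni and Gamarnik conjecture that
no sample size permits recovery after sparsification when $d=o(p)$
\cite[Section 6]{CG}. Such a statement needs a restriction on the growth of $n$.
Indeed, \eqref{eq:cov} gives $\E[L(S)-L(S^\star)]=nq^2|S\sd S^\star|$. For fixed $p$
and $d\ge1$, the law of large numbers then shows that $\Pro(\hat S=S^\star)\to1$ as
$n\to\infty$, so a sufficiently fast-growing $n=n(p)$ always suffices. We leave open
the smallest such growth rate.
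\end{itemize}

\end{document}
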